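\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Norm-Constrained Linear Parabolic Stabilization Problem on $L^2(\Omega)$ Whose Value Function Is Not Twice Differentiable}
\author{Claude}
\date{Autonomous unpublished manuscript}
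\maketitle

\begin{abstract}
\noindent It is shown that the $C^{1,1}$ regularity of value functions in norm-constrained optimal stabilization of abstract parabolic equations cannot in general be raised to twice differentiability, even for stable linear equations with one actuator. On every bounded Lipschitz domain of dimension at least two, an actuator and a non-self-adjoint generator, arbitrarily close to the Laplacian in $\mathcal L(H^1_0,H^{-1})$, are constructed for which the value function has no second derivative along a segment of an optimal trajectory. On this segment the constraint is active with zero multiplier, and infinitely many switching times accumulate at its end. For one actuator and a coercive generator, such segments are shown to be impossible if the generator is self-adjoint or the domain is a bounded interval. The construction also applies to the damped linear Ginzburg--Landau equation on the real line, with nonzero dispersion and a suitable actuator.
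\end{abstract}

\section{Introduction.}

The first derivative of the value function $\V$ of an optimal stabilization problem determines the optimal feedback. The second derivative enters when this feedback is linearized or when $\V$ is approximated by Taylor polynomials. Kunisch and Priyasad \cite{KP} studied infinite horizon problems with quadratic cost for the equation $y_t=\A y+\mathcal F(y)+Bu$ under the constraint $\norm{u(t)}\le\eta$. Here $\A$ generates an analytic semigroup on $L^2(\Omega)$ and is bounded from $H^1_0(\Omega)$ to $H^{-1}(\Omega)$. For small initial data they proved that the local value function is differentiable, and their stability estimate for the adjoint state shows that its gradient is Lipschitz continuous. For related problems without constraints the value function is smooth near the origin \cite{BKP}. We ask whether a second derivative continues to exist when the constraint becomes active.

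There are reasons to expect that it does, at least for linear equations. The optimal control is the projection of a switching function onto the admissible set, and $\V$ sees the kink of this projection only through integrals in time. The kink matters when the constraint is \emph{weakly active}, that is, active with zero multiplier, on a set of times of positive measure. In tracking problems such a set can be produced by the choice of the target. In the stabilization problem there is no target to choose. The problem is autonomous, the semigroup is analytic, and the constraint is inactive for large times. Unique continuation in time would therefore seem to exclude weakly active arcs.

We show that this expectation is false. In every dimension $d\ge2$ we construct a linear problem with a scalar control, satisfying the assumptions of \cite{KP}, whose optimal control begins with a weakly active arc and leaves it by chattering. The value function is of class $C^{1,1}$ on all of $L^2(\Omega)$, but it is not twice differentiable along this arc. The generator can be taken arbitrarily close to the Laplacian. We also prove that, for one actuator and a coercive generator, weakly active arcs require both $d\ge2$ and a non-self-adjoint generator.

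The construction rests on the fact that saturation creates harmonics. Let $g$ behave like $t^{-3/2}e^{-1/t}\cos(\kappa/t)$ as $t\downarrow0$. Its negative part contains a term with $\cos(2\kappa/t)$. On the rays of slope $\pm2\kappa$ in the complex plane, the Laplace transform of the negative part is consequently much larger than that of $g$. Dividing the two transforms on these rays yields a small convolution kernel which recovers $g$ from its negative part, up to an analytic function and a small error. We remove the error by a fixed point argument, and then realize the kernel by a parabolic system and the analytic function by an initial state.

Let us relate this to earlier work. First order differentiability of value functions for parabolic problems is also treated in \cite{KP2,CKT,DJV}, and for the finite dimensional constrained regulator in \cite{GS}. Directional second order expansions of optimal values for constrained parabolic problems are obtained in \cite{BM,Mal}. They identify weak activity as the obstruction, but do not decide whether it occurs in autonomous stabilization. For the one-dimensional heat equation with terminal observation, analyticity in time confines accumulation of switching points to the final time \cite{TW}, and Christof \cite{Ch} showed that a bang-bang control can chatter there. In our example the control cost is strictly convex and the accumulation point lies in the interior of the time interval. We are not aware of an earlier example of a weakly active arc, or of the failure of twice differentiability, for the linear case of \cite{KP}.

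Solutions that vanish to infinite order by passing to higher and higher frequencies are familiar from the counterexamples to unique continuation of Pli\'s \cite{Pl} and Miller \cite{Mi}. Those examples use rough variable coefficients, whereas here the only rough ingredient is the saturation. The realization step uses the classical backward shift model of systems theory \cite{Fu} and the Fej\'er--Riesz argument in model spaces, for which see \cite{Dy}.

The paper is organized as follows. Section 2 gives a criterion for the failure of twice differentiability in an abstract quadratic problem. Section 3 formulates the control problem and the main theorems, which are proved in Sections 4 and 5. Section 6 treats the Ginzburg--Landau equation. Two restrictions should be kept in mind. The generator constructed on a bounded domain is an abstract operator, as permitted in \cite{KP}, while the example with a differential operator is posed on the real line. Also, the singular states have norm proportional to $\eta$. On a smaller ball the constraint is never active and $\V$ is quadratic.

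\section{Second order behavior of an abstract quadratic problem.}

Let $I=(0,\infty)$, $U=L^2(I)$, $\eta>0$, and $U_{ad}=\{u\in U:|u|\le\eta\text{ a.e.}\}$. We write $\PP_\eta$ for the projection of $\R$ onto $[-\eta,\eta]$, and $x_\pm=\max(\pm x,0)$. Let $K\in\mathcal L(U)$ be self-adjoint and nonnegative, and put $M=\mathrm{Id}+K$. For a parameter $\psi\in U$ consider
\begin{equation}\label{Ppsi}
Q(\psi)=\min_{u\in U_{ad}}\ \tfrac12(Mu,u)_U-(\psi,u)_U .
\end{equation}
The unique solution $u=u_\psi$ is characterized among the elements of $U$ by
\begin{equation}\label{opt}
u=\PP_\eta(\varphi),\qquad \varphi=\psi-Ku .
\end{equation}
The variational inequalities for two parameters give $\norm{u_{\psi+\chi}-u_\psi}_U\le\norm{\chi}_U$, and comparison of the minima gives
\[
-(\chi,u_{\psi+\chi})_U\le Q(\psi+\chi)-Q(\psi)\le-(\chi,u_\psi)_U .
\]
Hence $Q$ has the Lipschitz continuous gradient $Q'(\psi)=-u_\psi$. The expansion in the next lemma is a standard one, compare \cite{BM,Mal}. We include the short proof.

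\begin{lemma}\label{kink}
Suppose that the function $\varphi$ in \eqref{opt} satisfies $\varphi>-\eta$ a.e., and that $\{\varphi=\eta\}$ has positive measure. Then
\[
q(\chi)=\lim_{s\downarrow0}s^{-2}\big(Q(\psi+s\chi)-Q(\psi)-sQ'(\psi)\chi\big)
\]
exists for every $\chi\in U$, and the set $\{\chi\in U:q(\chi)\ne q(-\chi)\}$ is open and nonempty.
\end{lemma}

\begin{proof}
Since $Mu-\psi=-(\varphi-\eta)_+$, the quotient equals
\[
\min\Big\{\tfrac12(Mw,w)_U-(\chi,w)_U+s^{-1}\int_I(\varphi-\eta)_+|w|\,dt\ :\ u+sw\in U_{ad}\Big\}.
\]
Let $\mathcal C$ be the closed convex cone of all $w\in U$ with $w=0$ on $\{\varphi>\eta\}$ and $w\le0$ on $\{\varphi=\eta\}$. Comparison with $w=0$ shows that the minimizers $w_s$ are bounded and satisfy $\int_I(\varphi-\eta)_+|w_s|\,dt=O(s)$. They are nonpositive on $\{\varphi\ge\eta\}$, so their weak limit points lie in $\mathcal C$. Conversely, each $w\in\mathcal C$ is the strong limit of the feasible elements $w\mathbf 1_{\{|u+sw|\le\eta\}}$. Therefore the limit exists, and
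\[
q(\chi)=\min_{w\in\mathcal C}\ \tfrac12(Mw,w)_U-(\chi,w)_U .
\]
This is a continuous function of $\chi$. Take $w_0=-\mathbf 1_{\{\varphi=\eta\}}\in\mathcal C$. Then $q(Mw_0)=-\frac12(Mw_0,w_0)_U$, while $q(-Mw_0)$ is strictly larger because $-w_0\notin\mathcal C$.
\end{proof}

\section{Optimal stabilization with one bounded actuator.}

\subsection{Notation.}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, $Y=L^2(\Omega)$, and $V=H^1_0(\Omega)$ with the norm $\norm{\nabla v}_{L^2}$. We put $W_\infty=L^2(I;V)\cap H^1(I;V^*)$. The Laplace transform $\int_\R e^{-zt}f(t)\,dt$ and its meromorphic continuation are denoted by $\widehat f(z)$. Powers of complex numbers are principal values.

The unit circle $\T$ carries the normalized arc length $m$. We write $H^p$ for the Hardy spaces of the disc and $P_+$ for the orthogonal projection of $L^2(\T)$ onto $H^2$. A function $f$ is called \emph{symmetric} if $f(\bar\zeta)=\overline{f(\zeta)}$. On $\T$ this means that its Fourier coefficients are real. From \cite{Ga} we use the inner-outer factorization, the boundedness of $P_+$ on $L^r(\T)$ for $1<r<\infty$, and Smirnov's theorem: the quotient of an $H^\infty$ function by an outer function belongs to $H^\infty$ if its boundary values are bounded.

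\subsection{Problem formulation and assumptions.}\label{form}

For $\alpha,\eta>0$ and $b\in Y$ we consider
\begin{equation}\label{P}\tag{$\mathcal P$}
\begin{gathered}
\V(y_0)=\min_{(y,u)\in W_\infty\times U_{ad}}\ \frac12\int_0^\infty\norm{y(t)}_Y^2\,dt+\frac\alpha2\int_0^\infty u(t)^2\,dt,\\
\text{subject to}\qquad y_t=\A y+u(t)\,b,\qquad y(0)=y_0 .
\end{gathered}
\end{equation}

\noindent\textbf{Assumption A.} The operator $\A\in\mathcal L(V,V^*)$ is coercive: there is $c>0$ such that $\ip{-\A v}{v}_{V^*,V}\ge c\norm v_V^2$ for all $v\in V$.

\medskip
Then $\A$ generates an exponentially stable analytic semigroup on $Y$. Assumptions A1--A5 of \cite{KP} hold with $\mathcal F=0$, control space $\R$, and zero as the stabilizing feedback. Problem \eqref{P} has a unique solution $(\bar y,\bar u)$ for every $y_0\in Y$, so no smallness condition is needed. The adjoint state $p\in W_\infty$ solves $-p_t-\A^*p=-\bar y$, and we call
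\[
\varphi(t)=\alpha^{-1}(b,p(t))_Y=-\alpha^{-1}\int_t^\infty\big(e^{(s-t)\A}b,\bar y(s)\big)_Y\,ds
\]
the \emph{switching function}. A \emph{weakly active arc} is a nondegenerate interval on which $|\varphi|=\eta$.

To put \eqref{P} into the form \eqref{Ppsi}, define
\begin{equation}\label{gram}
[x,x']=\int_0^\infty(e^{t\A}x,e^{t\A}x')_Y\,dt,\qquad
k(t)=\frac1\alpha[e^{|t|\A}b,b],\qquad
\psi_x(t)=-\frac1\alpha[e^{t\A}x,b],
\end{equation}
and
\begin{equation}\label{K}
(Ku)(t)=\int_0^\infty k(t-s)u(s)\,ds .
\end{equation}
Inserting the variation of constants formula into the cost shows that $K$ is nonnegative and that
\begin{equation}\label{red}
\V(y_0)=\tfrac12[y_0,y_0]+\alpha Q(\psi_{y_0}),\qquad
\varphi=\psi_{y_0}-K\bar u,\qquad \bar u=\PP_\eta(\varphi).
\end{equation}
In particular, $\V$ has a globally Lipschitz continuous gradient on $Y$. Everything in this subsection holds for an arbitrary Gelfand triple of real Hilbert spaces.

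\begin{rmk}\label{scale}
The parameters can be adjusted by scaling. Suppose that $(\A_0,b_0,x_0)$, with weight $\alpha=1$ and bound $\eta_0$, gives rise to $k$, $\psi=\psi_{x_0}$ and $\varphi$. Let $\Lambda,\alpha,\eta>0$ and
\[
\A=\Lambda\A_0,\qquad b=\Lambda\sqrt\alpha\,b_0,\qquad y_0=\sqrt\alpha\,(\eta/\eta_0)\,x_0 .
\]
The corresponding functions for these data are $\Lambda k(\Lambda t)$, $(\eta/\eta_0)\psi(\Lambda t)$ and $(\eta/\eta_0)\varphi(\Lambda t)$.
\end{rmk}

\subsection{Main Theorems.}

The first theorem provides the example.

\begin{thm}\label{main}
Let $d\ge2$, $\alpha,\eta>0$ and $\delta\in(0,1)$. There exist an operator $\A$ satisfying Assumption A with
\[
\norm{\A-\Delta}_{\mathcal L(V,V^*)}\le\delta,
\]
elements $b,y_0\in V$, and a time $\tau>0$ such that the solution of \eqref{P} has the following properties.
\begin{enumerate}
\item[(i)] $\varphi>-\eta$ on $I$, $\varphi=\eta$ on $[0,\tau]$, and $\varphi-\eta$ takes both signs on $(\tau,\tau')$ for every $\tau'>\tau$.
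\item[(ii)] For every $t\in[0,\tau)$ there is a direction $h$ such that, at $x=\bar y(t)$, the two limits
\[
\lim_{s\to0^\pm}\frac{\V(x+sh)-\V(x)-s\V'(x)h}{s^2}
\]
exist and are different. In particular, $\V'$ is not G\^ateaux differentiable at $x$.
\end{enumerate}
The direction $h$ can be chosen as a finite linear combination of eigenfunctions of $\A$.
\end{thm}

For $0<t<\tau$ the line $\bar y(t)+\R h$ lies in $\mathcal D(\A)$, since $\bar u$ is constant on $[0,\tau]$. Twice differentiability is therefore not restored by restricting $\V$ to $V$ or to $\mathcal D(\A)$. The second theorem shows that assertion (i) is impossible for $\delta=0$ and for $d=1$.

\begin{thm}\label{noarc}
Let Assumption A hold, and suppose that $\A$ is self-adjoint or that $d=1$. Then, for all $\alpha,\eta>0$ and $b,y_0\in Y$, the solution of \eqref{P} has no weakly active arc.
\end{thm}

Theorem \ref{noarc} concerns arcs only. It makes no assertion about second derivatives of $\V$.

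\section{Proof of Theorem \ref{main}.}

For $\kappa,\gamma>0$ we use the sector
\[
S=\{z:|\im z|<2\kappa(\re z-\gamma)\},
\]
its boundary $\Gamma$, oriented by increasing imaginary part, and the conformal map of the disc onto $S$,
\[
Z(\zeta)=\gamma+\Big(\frac{1+\zeta}{1-\zeta}\Big)^{\beta},\qquad \beta=\frac2\pi\arctan(2\kappa)\in(0,1).
\]
We first solve the scalar equation \eqref{opt}, treating $k$ and $\psi$ as unknowns.

\begin{prop}\label{scalar}
For every $\kappa>0$ there are numbers $\gamma,\tau,\eta_0,\ell,c>0$, a symmetric Blaschke product $\Theta$, and symmetric functions $\nu,E\in L^\infty(\T)$ with the following properties.
\begin{enumerate}
\item[(a)] $\nu$ is real, $\nu\ge c$, and $\Theta\nu,\ \Theta E\in\zeta H^\infty$.
\item[(b)] The zeros $\zeta_1,\zeta_2,\dots$ of $\Theta$, repeated according to multiplicity, satisfy $|Z(\zeta_j)-\gamma|\ge cj$. The numbers $Z(\zeta_j)$ include $(2n+1)\ell$ for all integers $n\ge0$.
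\item[(c)] Let
\[
k(t)=\int_\T e^{-|t|Z}\nu\,dm,\qquad \psi(t)=\int_\T e^{-tZ}E\,dm,
\]
and let $K$ be given by \eqref{K}. Then \eqref{opt}, with $\eta=\eta_0$, has a solution $u\in U$ for which $\varphi$ satisfies assertion (i) of Theorem \ref{main} with $\eta=\eta_0$.
\end{enumerate}
\end{prop}

The proof occupies the next three subsections. In the estimates, $c$ and $C$ are positive constants which may change from line to line. Until the parameter $\eps$ is fixed, they are independent of $\eps$ and of the function $v$ introduced below.

\subsection{A flat oscillating profile.}

For $\re a>0$ and $\re z\ge0$ we have
\begin{gather}
\int_0^\infty t^{-3/2}e^{-a/t-zt}\,dt=\sqrt{\pi/a}\;e^{-2\sqrt{az}},\label{levy}\\
(\re\sqrt{az})^2=\re a\,\re z+\tfrac12\big(|a||z|-\re(a\bar z)\big).\label{angle}
\end{gather}
The last term in \eqref{angle} is nonnegative. For fixed $a$, it is at least $c|z|$ if the angle between $a$ and $z$ is bounded away from zero.

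Let $\theta_a$ vanish for $t\le0$, and for $t>0$ let
\[
\theta_a(t)=\frac{2\sqrt{a/\pi}}{t^{3/2}}\sum_{n\ge0}(-1)^n(2n+1)e^{-a(2n+1)^2/t}
=\frac{\pi}{4a}\sum_{n\ge0}(-1)^n(2n+1)e^{-\pi^2(2n+1)^2t/(16a)} .
\]
For $a>0$ it is classical that the two series agree and define a probability density with
\[
\widehat\theta_a(z)=1/\cosh(2\sqrt{az}),
\]
see \cite{BPY}. The identities extend to $\re a>0$ by analytic continuation. From now on $a=1+i\kappa$ and $\mathbb A=\{a,\bar a,4\}$. We define
\[
g_*(t)=c_*\re\big(a^{-1/2}\theta_a(t)\big)-\int_{-\infty}^t\theta_4(s)\,ds,\qquad w_*=(g_*)_- ,
\]
where $c_*>0$ is so small that the first term has modulus at most $1/4$. Thus $g_*\ge-5/4$. With $c_{**}=2c_*/\sqrt\pi$, the first series gives
\begin{equation}\label{asym}
\big|g_*(t)-c_{**}t^{-3/2}e^{-1/t}\cos(\kappa/t)\big|\le Ce^{-3/t}\qquad(t>0).
\end{equation}

\begin{lemma}\label{harm}
There is $\gamma\in(0,1)$ such that all poles of $\widehat\theta_{a'}$, $a'\in\mathbb A$, lie in $-S$, and such that, with $\Pi=\{\re z\ge0\}\setminus S$,
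\begin{align}
|\widehat\theta_{a'}(z)|+|\widehat\theta_{a'}'(z)|&\le Ce^{-2\sqrt{\re z}-c\sqrt{|z|}}&&(z\in\Pi,\ a'\in\mathbb A),\label{upper}\\
|\widehat w_*(z)|&\ge ce^{-2\sqrt{\re z}}&&(z\in\Gamma).\label{lower}
\end{align}
\end{lemma}

\begin{proof}
The poles are the points $-\pi^2(2n+1)^2/(16a')$. They lie on rays of slope $0$ or $\pm\kappa$, hence in $-S$ for all small $\gamma$. The function $\widehat w_*$ has at most countably many zeros in $\re z>0$, and each lies on $\Gamma$ for at most one value of $\gamma$. We fix a small $\gamma$ for which $\Gamma$ contains none of them. It remains to prove the two estimates for large $|z|$.

For large $z\in\Pi$ the angle between $z$ and $a'$ is bounded away from zero. By \eqref{angle} we have $\re\sqrt{a'z}\ge\sqrt{\re z}+c\sqrt{|z|}$, and \eqref{upper} follows.

For \eqref{lower}, write $(\cos x)_-=\sum_{j\in\mathbb Z}d_je^{-ijx}$. Then $\sum|d_j|<\infty$ and $d_2=1/(3\pi)$. Put $a_j=1+ij\kappa$ and $\sigma=\re z$. Since $\int_0^\infty e^{-3/t-\sigma t}dt\le3\sigma^{-1}e^{-2\sqrt{2\sigma}}$, formulas \eqref{levy} and \eqref{asym} yield
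\[
\widehat w_*(z)=c_{**}\sum_{j\in\mathbb Z}d_j\sqrt{\pi/a_j}\;e^{-2\sqrt{a_jz}}+o\big(e^{-2\sqrt\sigma}\big)\qquad(\sigma\to\infty).
\]
On the upper ray of $\Gamma$ we have $z=\gamma+xa_2$ with $x\to\infty$. By \eqref{angle}, the numbers $\re\sqrt{a_jz}-\sqrt\sigma$ are nonnegative, and they tend to infinity for $j\ne2$. For $j=2$ they tend to zero, because $\sqrt{a_2z}=a_2\sqrt x+O(x^{-1/2})$. Dominated convergence gives
\[
e^{2\sqrt\sigma}|\widehat w_*(z)|\longrightarrow c_{**}d_2\sqrt{\pi/|a_2|}>0 .
\]
The lower ray follows by symmetry.
\end{proof}

Perturbations of $g_*$ will be measured against the envelope
\[
\omega(t)=0\quad(t\le0),\qquad \omega(t)=t^{-3/2}e^{-1/t}\quad(0<t\le\tfrac23),\qquad \omega(t)=\omega(\tfrac23)\quad(t\ge\tfrac23).
\]
It is nondecreasing, and on $I$ it is log-concave with $\frac13e^{-1/t}\le\omega(t)\le1$. Put $\sigma(t)=\omega'(t)/\omega(t)$ for $t>0$ and $\sigma(t)=+\infty$ for $t\le0$. Log-concavity gives
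\begin{equation}\label{conc}
\omega(s)\le\omega(t)e^{\sigma(t)(s-t)}\qquad(s,t>0).
\end{equation}
Choosing $s=\sigma(t)^{-1/2}$ when $\sigma(t)>0$, we obtain
\begin{equation}\label{leg}
e^{t\sigma(t)-2\sqrt{\sigma(t)}}\le3\,\omega(t)\qquad(t>0).
\end{equation}
This also holds when $\sigma(t)=0$, since $\omega(\frac23)>\frac13$.

Let $\X$ be the Banach space of real $v\in C(\R)$ which vanish on $(-\infty,0]$ and have finite norm $\norm v_\X=\sup_{t>0}|v(t)|/\omega(t)$. It contains $g_*$, $w_*$ and $\theta_4$. For $w\in\X$ define
\[
R_zw(t)=\int_\R e^{-z|t-s|}w(s)\,ds-\mathbf 1_{\{\re z<\sigma(t)\}}\,e^{zt}\,\widehat w(z).
\]

\begin{lemma}\label{volt}
For $w\in\X$, $\re z\ge\gamma$ and $t\in\R$,
\[
|\widehat w(z)|+|\widehat w'(z)|\le C\norm w_\X e^{-2\sqrt{\re z}},\qquad |R_zw(t)|\le C\norm w_\X\,\omega(t).
\]
\end{lemma}

\begin{proof}
By \eqref{levy}, $\widehat\omega(x)\le Ce^{-2\sqrt x}$ for $x\ge\gamma/2$. Together with Cauchy's estimate this gives the first inequality.

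For $t\le0$ we have $R_zw(t)=0$. Let $t>0$ and $\norm w_\X=1$. The integral over $s<t$ has modulus at most $\omega(t)/\gamma$. If $\re z<\sigma(t)$, then $t<2/3$, and the remaining part of $R_zw(t)$ is $-\int_0^te^{z(t-s)}w(s)\,ds$. By \eqref{conc} its modulus is at most $\omega(t)$.

If $\re z\ge\sigma(t)$, the remaining part is bounded by $\int_t^\infty e^{-(s-t)\re z}\omega(s)\,ds$. By \eqref{conc} the integrand is at most $\omega(t)$, and beyond $s=\max(t,2/3)$ it decays exponentially at a rate at least $\gamma$. The integral is therefore at most $(1+1/\gamma)\omega(t)$.
\end{proof}

\subsection{Construction of the kernel.}

Choose $0<\delta_0\le\min(1/4,c_{**}/2)$, and let $\mathcal B$ be the closed ball of radius $\delta_0$ in $\X$. For $v\in\mathcal B$ put $w=(g_*+v)_-$. The map $v\mapsto w$ is $1$-Lipschitz in $\X$. By \eqref{lower} and Lemma \ref{volt}, after reducing $\delta_0$ we have
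\begin{equation}\label{lowerw}
|\widehat w(z)|\ge ce^{-2\sqrt{\re z}}\qquad(z\in\Gamma,\ v\in\mathcal B).
\end{equation}
Let $\lambda=Z(0)=\gamma+1$ and $0<\eps\le\min(1,1/(8\kappa))$. We set
\[
\mu=\widehat w(\lambda)/\widehat\theta_4(\lambda),\qquad G=g_*-\eps\mu\,\big(e^{-\lambda|\cdot|}*\theta_4\big).
\]
The Laplace transform of $G$ converges for $0<\re z<\lambda$ and equals
\begin{equation}\label{Ghat}
\widehat G(z)=\frac{c_*}2\Big(\frac{\widehat\theta_a(z)}{\sqrt a}+\frac{\widehat\theta_{\bar a}(z)}{\sqrt{\bar a}}\Big)
-\Big(\frac1z+\frac{2\eps\mu\lambda}{\lambda^2-z^2}\Big)\widehat\theta_4(z).
\end{equation}
We split $G=G_\eps+r$ into an analytic part and a remainder by
\[
G_\eps(t)=\frac1{2\pi i}\int_{\gamma-i\infty}^{\gamma+i\infty}e^{zt}\,\widehat G(z)\sec(\eps z)\,dz,\qquad
\widehat r(z)=\widehat G(z)\big(1-\sec(\eps z)\big).
\]
If $z\notin S\cup(-S)$, then $\eps z$ lies in the closed set $\{\xi:|\im\xi|\ge2\kappa(|\re\xi|-1)\}$, which contains no zero of the cosine. For such $z$,
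\begin{equation}\label{sec}
|\sec(\eps z)|\le Ce^{-\eps|\im z|},\qquad |1-\sec(\eps z)|\le C\eps^2|z|^2,\qquad \Big|\frac{d}{dz}\sec(\eps z)\Big|\le C\eps^2|z| .
\end{equation}
Hence $\widehat r$ is analytic on $\Pi$, including at $z=0$, and \eqref{upper} gives
\begin{equation}\label{rhat}
|\widehat r(z)|\le C\eps^2e^{-2\sqrt{\re z}-c\sqrt{|z|}}\qquad(z\in\Pi).
\end{equation}
The same bound holds for $\widehat r\,'$ on $\Gamma$. We now define the kernel by
\begin{equation}\label{kdef}
F=\frac{\widehat r}{\widehat w},\qquad k(t)=\eps e^{-\lambda|t|}+\frac1{2\pi i}\int_\Gamma e^{-z|t|}F(z)\,dz .
\end{equation}
It is real by symmetry. From \eqref{lowerw}, \eqref{rhat} and Lemma \ref{volt} we get
\begin{equation}\label{Fbound}
|F(z)|+|F'(z)|\le C\eps^2e^{-c\sqrt{|z|}}\quad(z\in\Gamma),\qquad \norm k_{L^1(\R)}\le C\eps .
\end{equation}
Note that $w$, $G_\eps$ and $k$ all depend on $v$.

\begin{lemma}\label{fix}
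For all sufficiently small $\eps$ there is $v\in\mathcal B$ such that $g=g_*+v$ satisfies
\begin{equation}\label{geq}
g=k*g_-+G_\eps\qquad\text{on }\R .
\end{equation}
\end{lemma}

\begin{proof}
We seek a fixed point of $\Phi(v)=k*w+G_\eps-g_*$, which is a real continuous function. For $t>0$ let $\Sigma(t)=\Pi\cap\{\re z=\sigma(t)\}$, oriented upwards, and for $t\le0$ let $\Sigma(t)=\emptyset$. By \eqref{rhat} we may deform the line $\re z=\gamma$ in the inversion formula for $r$ within $\Pi$. This gives
\[
r(t)=\frac1{2\pi i}\int_{\Gamma\cap\{\re z<\sigma(t)\}}e^{zt}\,\widehat r(z)\,dz+\frac1{2\pi i}\int_{\Sigma(t)}e^{zt}\,\widehat r(z)\,dz\qquad(t\in\R).
\]
We have $F\widehat w=\widehat r$, and the transform of $w-\mu\theta_4$ vanishes at $\lambda$. Since $G_\eps-g_*=-r-\eps\mu\,e^{-\lambda|\cdot|}*\theta_4$, it follows that
\begin{equation}\label{Phi}
\Phi(v)(t)=\eps R_\lambda(w-\mu\theta_4)(t)+\frac1{2\pi i}\int_\Gamma F(z)R_zw(t)\,dz-\frac1{2\pi i}\int_{\Sigma(t)}e^{zt}\,\widehat r(z)\,dz .
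\end{equation}
By Lemma \ref{volt} and \eqref{Fbound}, the first two terms are bounded by $C\eps\,\omega(t)$ and $C\eps^2\omega(t)$. By \eqref{rhat} and \eqref{leg}, the third is bounded by $C\eps^2\omega(t)$. Thus $\Phi(v)\in\X$ and $\norm{\Phi(v)}_\X\le C\eps$.

Now let $v_1,v_2\in\mathcal B$. The function $\widehat r$ depends on $v$ only through $\mu$, and does so affinely. Moreover, on $\Gamma$,
\[
|\mu_1-\mu_2|\le C\norm{v_1-v_2}_\X,\qquad
\Big|\frac1{\widehat w_1}-\frac1{\widehat w_2}\Big|\le Ce^{2\sqrt{\re z}}\norm{v_1-v_2}_\X .
\]
Hence $\widehat r_1-\widehat r_2$ and $F_1-F_2$ obey the bounds for $\widehat r$ and $F$ with the additional factor $\norm{v_1-v_2}_\X$. Since $R_z$ is linear, \eqref{Phi} gives $\norm{\Phi(v_1)-\Phi(v_2)}_\X\le C\eps\norm{v_1-v_2}_\X$. For small $\eps$, $\Phi$ is a contraction of $\mathcal B$.
\end{proof}

\subsection{Proof of Proposition \ref{scalar}.}

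Take $v$ from Lemma \ref{fix}, with $\eps$ so small that $\norm k_{L^1(\R)}\le1/4$. One further smallness condition on $\eps$ appears in Step 2.

\medskip\noindent\underline{Step 1: The control.} Set $\eta_0=(1+\int_\R k)^{-1}\ge4/5$ and $\tau=\kappa\eps$, and define on $\R$
\[
\varphi(t)=\eta_0+g(t-\tau),\qquad u(t)=\eta_0-g_-(t-\tau).
\]
Since $g\ge-3/2>-2\eta_0$, we have $\varphi>-\eta_0$ and $u=\PP_{\eta_0}(\varphi)$. Clearly $\varphi=\eta_0$ for $t\le\tau$. By \eqref{asym} and $\delta_0\le c_{**}/2$, the sign of $g(\kappa/(n\pi))$ is $(-1)^n$ for large $n$. These are the required properties of $\varphi$.

Equation \eqref{geq} becomes $\varphi=1+G_\eps(\cdot-\tau)-k*u$. On $I$ this reads $\varphi=\psi-Ku$, where
\begin{equation}\label{psidef}
\psi(t)=1+G_\eps(t-\tau)-\eta_0\int_t^\infty k(s)\,ds .
\end{equation}
We move the contour in the definition of $G_\eps(t-\tau)$ to $-\Gamma$. In the region $\{\re z\le\gamma\}\setminus(-S)$ the only pole of the integrand is $z=0$, with residue $-1$. For large $z$ in this region, $a'z$ stays away in angle from the negative axis for each $a'\in\mathbb A$, so $\widehat G$ is bounded. For fixed $t\ge0$ we also have $|e^{z(t-\tau)}|\le C_te^{\eps|\im z|/2}$ there. The deformation is therefore justified by \eqref{sec}. Replacing $z$ by $-z$, we obtain
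\begin{equation}\label{free}
1+G_\eps(t-\tau)=\frac1{2\pi i}\int_\Gamma e^{-zt}F_0(z)\,dz,\qquad F_0(z)=e^{\tau z}\,\widehat G(-z)\sec(\eps z),
\end{equation}
and $F_0$ decays exponentially along $\Gamma$.

In particular, $\psi(t)=O(e^{-\gamma t})$. The map $u\mapsto\PP_{\eta_0}(\psi-Ku)$ is a contraction both on $L^\infty(I)$ and on $L^\infty(I)\cap U$. Its unique bounded fixed point $u|_I$ therefore belongs to $U$.

\medskip\noindent\underline{Step 2: Passage to the circle.} Fix an integer $n\ge2/\beta$, and let $P$ be the Taylor polynomial of degree $n-1$ of $e^zF(z)$ at $z=\gamma$. On a fixed small disc about $\gamma$ we have $|\widehat w|\ge c$ and $\widehat r=O(\eps^2)$. So $F=O(\eps^2)$ on this disc, and the coefficients of $P$ are $O(\eps^2)$. Put
\[
F^\sharp(\zeta)=-\zeta Z'(\zeta)\,\big(F(z)-P(z)e^{-z}\big)\big|_{z=Z(\zeta)} .
\]
The subtracted term has zero integral against $e^{-zt}$ over $\Gamma$, by Cauchy's theorem in $S$. Hence
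\begin{equation}\label{sharp}
\frac1{2\pi i}\int_\Gamma e^{-zt}F(z)\,dz=\int_\T e^{-tZ}F^\sharp\,dm\qquad(t\ge0).
\end{equation}
Near $\zeta=-1$ the function $F^\sharp$ tends to zero and its derivative is $O(\eps^2|1+\zeta|^{n\beta+\beta-2})$. Near $\zeta=1$, the functions $Z'$ and $Z''$ grow only polynomially in $|Z|$. Together with \eqref{Fbound} this gives $\norm{F^\sharp}_{C^1(\T)}\le C\eps^2$. The Fourier coefficients $f_j$ of $F^\sharp$ are real, and consequently satisfy $\sum|f_j|\le C\eps^2$. We now fix $\eps$ so small that the real symmetric function
\[
\nu=\eps+f_0+\sum_{j\ge1}f_{-j}\,(\zeta^j+\zeta^{-j})
\]
is at least $\eps/2$. Since $\nu-\eps-F^\sharp\in\zeta H^\infty$ and $\int_\T e^{-tZ}dm=e^{-\lambda t}$, formulas \eqref{kdef} and \eqref{sharp} give the representation of $k$ in (c).

The same procedure applied to $F_0$ yields a bounded symmetric function $F_0^\sharp$ satisfying the analogue of \eqref{sharp}. By \eqref{psidef} and \eqref{free}, the representation of $\psi$ holds with
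\[
E=F_0^\sharp-\eta_0\,\nu/Z .
\]
This proves (c).

\medskip\noindent\underline{Step 3: The Blaschke product.} A common denominator of $F$ and $F_0$ is
\[
D(z)=e^{-z}\,\widehat w(z)\,D_0(z),\qquad D_0(z)=(\lambda-z)\cos(\eps z)\prod_{a'\in\mathbb A}\cos\big(2\sqrt{a'z}\big).
\]
By \eqref{Ghat} and $\kappa\eps\le1/8$, the functions $D$, $DF$ and $DF_0$ are bounded and analytic in $S$. Moreover, $D$ is analytic across $\Gamma$ and has no zeros on $\Gamma$. The singular inner factor of $D\circ Z$ can therefore only come from a point mass at $\zeta=1$.

Such a mass would imply $|D(x)|\le C\exp(-c(x-\gamma)^{1/\beta})$ for real $x\to\infty$. But $\widehat w(x)\ge ce^{-x}$, because $w\ge0$ does not vanish identically on $(0,1)$. Also $|D_0(x)|\ge1$ for those large multiples $x$ of $\pi/\eps$ at which $|\cos(4\sqrt x)|\ge1/2$, and there are infinitely many of these. Since $\beta<1$, there is no point mass. Hence $D\circ Z$ is the product of a symmetric Blaschke product $\Theta_0$ and an outer function.

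The function $Z'$ is outer as well, so Smirnov's theorem gives $\Theta_0F^\sharp,\ \Theta_0F_0^\sharp\in H^\infty$. Since $\nu-F^\sharp$ and $1/Z$ belong to $H^\infty$, assertion (a) holds with $\Theta=\zeta\Theta_0$.

The function $\widehat w$ is bounded in $\re z>\gamma/2$. By the Blaschke condition for this half-plane, its zeros in $S$ satisfy $\sum1/|z|<\infty$. Thus $D$ has $O(R)$ zeros in $S\cap\{|z|\le R\}$, and none near $\gamma$. Ordering the zeros by their distance from $\gamma$ gives (b), with $\ell=\pi/(2\eps)$. \qed

\subsection{Realization by a coercive form.}

We apply Proposition \ref{scalar} with $\kappa=\delta/4$, so that $\beta<1/2$. On $\T$ put $\varrho=\re Z\ge\gamma$. Then $|\im Z|\le2\kappa\varrho$, and $Z\in H^q$ for some $q>2$. We work in the real Hilbert space of symmetric functions in $L^2(\T)$, with inner product $\ip fg=\int_\T f\bar g\,dm$ and norm $\norm\cdot_2$. Let $\mathcal K$ be the set of symmetric elements of $H^2\ominus\Theta H^2$, and define
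\[
V_0=\{f\in\mathcal K:\varrho f\in L^2(\T)\},\qquad (f,g)_{V_0}=2\ip{\varrho f}{\varrho g},\qquad (f,g)_{Y_0}=2\ip{\varrho f}{g}.
\]
Let $Y_0$ be the closure of $V_0$ in $L^2(\T,2\varrho\,dm)$. Then $V_0\subset Y_0\subset V_0^*$ is a Gelfand triple. For $f,g\in V_0$ set
\[
Tf=P_+(\bar Zf),\qquad \mathfrak a(f,g)=2\ip{Tf}{\varrho g}.
\]
Since $Zf\in H^1\cap L^2(\T)=H^2$, we have $Tf-\varrho f=(\mathrm{Id}-2P_+)(if\im Z)$. The operator $\mathrm{Id}-2P_+$ is an isometry, and so
\begin{equation}\label{close}
|\mathfrak a(f,g)-(f,g)_{V_0}|\le2\kappa\norm f_{V_0}\norm g_{V_0}.
\end{equation}
Thus the operator $\A_0$ associated with $-\mathfrak a$ satisfies Assumption A on this triple.

Let $\mathcal N$ be the space of symmetric $N\in L^\infty(\T)$ with $\Theta N\in\zeta H^\infty$. It is stable under multiplication by symmetric $H^\infty$ functions. It contains $\nu$ and $E$, and also $N_j=\zeta/(\zeta-\zeta_j)$ for each real zero $\zeta_j$ of $\Theta$. By Cauchy's formula,
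\begin{equation}\label{exp}
\int_\T e^{-tZ}N_j\,dm=e^{-tZ(\zeta_j)} .
\end{equation}

\begin{lemma}\label{real}
There is a linear map $N\mapsto x_N$ from $\mathcal N$ to $V_0$ such that, with $b_0=x_\nu$ and with $[\cdot,\cdot]$ defined by \eqref{gram} for $\A_0$,
\begin{equation}\label{resp}
[e^{t\A_0}x_N,b_0]=\int_\T e^{-tZ}N\,dm\qquad(t\ge0).
\end{equation}
The elements $x_{N_j}$ are eigenvectors of $\A_0$.
\end{lemma}

\begin{proof}
Let $o$ be the outer function with $|o|^2=\nu$ on $\T$ and $o(0)>0$. It is symmetric, and $o,1/o\in H^\infty$. Define
\[
x_N=P_+\big(\overline{N/o}\big).
\]
Then $b_0=o$. For $f\in H^2$, the number $\ip{x_N}{\Theta f}$ is the conjugate of $\int_\T\Theta Nf/o\,dm=0$. Hence $x_N\in\mathcal K$. With $1/r=1/2-1/q$, H\"older's inequality and the boundedness of $P_+$ give $\norm{x_N}_{V_0}\le C\norm N_{L^r(\T)}$.

It follows that $y(t)=x_{e^{-tZ}N}$ is continuous in $V_0$ for $t\ge0$, continuously differentiable for $t>0$, and exponentially decaying. For bounded $f$, the function $\bar Z(\mathrm{Id}-P_+)f$ lies in $L^2(\T)$ and has only negative Fourier modes. Therefore $y'=-x_{Ze^{-tZ}N}=-Ty$. This gives $(y',g)_{Y_0}=-\mathfrak a(y,g)$ for all $g\in V_0$, so $y(t)=e^{t\A_0}x_N$.

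For two such orbits,
\[
\frac d{dt}\ip y{\tilde y}=-\ip{\bar Zy}{\tilde y}-\ip y{\bar Z\tilde y}=-(y,\tilde y)_{Y_0}.
\]
Hence $[x_N,x_{\tilde N}]=\ip{x_N}{x_{\tilde N}}$ for $N,\tilde N\in\mathcal N$. In particular, $[e^{t\A_0}x_N,b_0]=\ip{\overline{e^{-tZ}N/o}}{o}$. This is the conjugate of the right side of \eqref{resp}, which is real.

Finally, $\overline{N_j}=(1-\zeta_j\zeta)^{-1}$ is the reproducing kernel at $\zeta_j$. Thus $x_{e^{-tZ}N_j}=e^{-tZ(\zeta_j)}\,\overline{N_j}/o(\zeta_j)$, which proves the last claim.
\end{proof}

\begin{lemma}\label{weyl}
There are an orthonormal basis $(e_n)_{n\ge1}$ of $Y_0$ and numbers $s_n\ge cn$, with $c>0$, such that $V_0$ consists of those $f\in Y_0$ for which $\sum_ns_n(f,e_n)_{Y_0}^2$ is finite, and this sum equals $\norm f_{V_0}^2$.
\end{lemma}

\begin{proof}
By the min-max principle it suffices to show the following. If $L\subset V_0$ is a subspace of dimension $n$ on which $\norm f_{V_0}^2\le s\norm f_{Y_0}^2$, then $n\le Cs$.

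For $f\in L$ the Cauchy--Schwarz inequality gives $\norm{\varrho f}_2\le s\norm f_2$. With $J=\{\varrho<2s\}\subset\T$ we obtain $\int_J|f|^2dm\ge\frac34\norm f_2^2$. Hence the compression of multiplication by $\mathbf 1_J$ to the complex space $H^2\ominus\Theta H^2$ has trace at least $3n/4$.

We compute this trace in the orthonormal Takenaka--Malmquist basis \cite{GMR},
\[
\frac{\sqrt{1-|\zeta_j|^2}}{1-\bar\zeta_j\zeta}\prod_{l<j}\frac{\zeta-\zeta_l}{1-\bar\zeta_l\zeta},\qquad j\ge1 .
\]
On $\T$ the squared modulus of the $j$-th function is the Poisson kernel at $\zeta_j$. The trace is therefore the sum of the harmonic measures of $J$ at the points $\zeta_j$.

The map $(Z-\gamma)^{1/\beta}$ takes the disc to the right half-plane, and takes $J$ into the segment $[-iR,iR]$ with $R=(3s)^{1/\beta}$. The harmonic measure of this segment at a point $\xi$ is at most $3R/|\xi|$. By Proposition \ref{scalar}(b) and $1/\beta>1$,
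\[
\frac{3n}4\le\sum_{j\ge1}\min\Big\{1,\ 3\Big(\frac{3s}{cj}\Big)^{1/\beta}\Big\}\le Cs .\qedhere
\]
\end{proof}

\subsection{Transfer to $L^2(\Omega)$ and conclusion.}\label{concl}

Let $\mu_j$ be the eigenvalues of the Dirichlet operator $-\Delta$ on $\Omega$, with orthonormal eigenfunctions $\phi_j$. By Weyl's law their counting function is asymptotic to a positive multiple of $x^{d/2}$. Since $d\ge2$, the interval $[x,(1+\delta/2)x]$ contains at least $c'x$ eigenvalues for all large $x$, with some $c'>0$.

By Lemma \ref{weyl} we can fix $\Lambda$ so large that, for every $n$, this interval with $x=\Lambda s_n$ contains at least $n$ eigenvalues. We can then choose successively distinct indices $j(n)$ with
\[
\Lambda s_n\le\mu_{j(n)}\le(1+\delta/2)\Lambda s_n .
\]
Identify $e_n$ with $\phi_{j(n)}$. Then $Y_0$ becomes a closed subspace of $Y$, and $V_0=V\cap Y_0$. The decomposition $V=V_0\oplus(V\cap Y_0^\perp)$ is orthogonal both in $V$ and in $Y$. With respect to it, define
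\[
\ip{-\A(f+f')}{g+g'}_{V^*,V}=\Lambda\,\mathfrak a(f,g)+(f',g')_V .
\]
For $f,g\in V_0$ we have $\Lambda\norm f_{V_0}^2\le\norm f_V^2$ and $|\Lambda(f,g)_{V_0}-(f,g)_V|\le\frac\delta2\norm f_V\norm g_V$. Together with \eqref{close} this gives $\norm{\A-\Delta}_{\mathcal L(V,V^*)}\le\delta<1$. In particular, Assumption A holds. The space $Y_0$ is invariant under the semigroup, and $\A=\Lambda\A_0$ on it.

By Lemma \ref{real}, the data $(\A_0,b_0,x_0)$ with $x_0=-x_E$ and $\alpha=1$ produce exactly the functions $k$ and $\psi$ of Proposition \ref{scalar}. Since \eqref{opt} characterizes the optimal control, the function $\varphi$ of that proposition is the switching function for the bound $\eta_0$. Define $b,y_0\in V$ as in Remark \ref{scale}, and replace $\tau$ by $\tau/\Lambda$. This proves (i).

Now let $0\le t<\tau$. By the optimality principle, the switching function for the initial state $x=\bar y(t)$ is $\varphi(t+\cdot)$. It satisfies the hypotheses of Lemma \ref{kink}. By \eqref{red}, the limits in (ii) exist for every $h\in Y$ and equal
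\[
\tfrac12[h,h]+\alpha\,q(\pm\psi_h).
\]
Let $h$ range over the span of the eigenvectors $x_{N_j}$. By \eqref{exp}, \eqref{resp} and Proposition \ref{scalar}(b), the functions $\psi_h$ include all linear combinations of $s\mapsto e^{-(2n+1)\ell\Lambda s}$, $n\ge0$.

These combinations are dense in $U$. Indeed, if $\chi\in U$ is orthogonal to them, then the finite measure $\chi(s)e^{-\ell\Lambda s}ds$ annihilates all polynomials in $e^{-2\ell\Lambda s}$, and it vanishes by the Weierstrass theorem. Hence some $\psi_h$ lies in the nonempty open set of Lemma \ref{kink}. This proves (ii). \qed

\section{Proof of Theorem \ref{noarc}: Absence of weakly active arcs.}

Suppose that there is a weakly active arc. After a change of sign, $\varphi=\bar u=\eta$ on an interval $[t_1,t_2]$ with $t_1<t_2$. Extend $\bar u$ by zero to negative times, and put
\[
x_1=e^{t_1\A}y_0+\int_{-\infty}^{t_1}(\bar u(s)-\eta)\,e^{(t_1-s)\A}b\,ds,\qquad
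x_2=\int_{t_2}^\infty(\bar u(s)-\eta)\,e^{(s-t_2)\A}b\,ds .
\]
On $(t_1,t_2)$ the equation $\varphi=\psi_{y_0}-K\bar u$ becomes
\[
\psi_{x_1}(t-t_1)+\psi_{x_2}(t_2-t)=c_0,\qquad c_0=\eta\Big(1+\int_\R k\Big).
\]
The identity $2[\A x,x]=-\norm x_Y^2$ on $\mathcal D(\A)$ gives $\int_\R k=\alpha^{-1}\norm{\A^{-1}b}_Y^2$, so $c_0>0$. The two formulas
\[
f(t)=\psi_{x_1}(t-t_1)\quad(t>t_1),\qquad f(t)=c_0-\psi_{x_2}(t_2-t)\quad(t<t_2)
\]
thus define a real analytic function on $\R$ with $f(-\infty)=c_0$ and $f(+\infty)=0$. By \eqref{gram}, there is $b'\in Y$ such that $\psi_x(t)=(e^{t\A}x,b')_Y$ for all $x\in Y$.

\medskip\noindent\underline{Case 1: $\A$ is self-adjoint.} The two formulas extend to bounded analytic functions on the overlapping half-planes $\re t>t_1$ and $\re t<t_2$. By Liouville's theorem $f$ is constant, which is a contradiction.

\medskip\noindent\underline{Case 2: $d=1$.} The complexified semigroup is analytic and exponentially decaying in a sector. The union of the two resulting sectors, with vertices $t_1$ and $t_2$, contains a strip $|\im t|\le\rho$ with $\rho>0$, in which $f'$ is analytic and decays exponentially. Put $t_0=(t_1+t_2)/2$ and, for imaginary $z$,
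\[
L(z)=\int_\R e^{-z(t-t_0)}f'(t)\,dt .
\]
Then $L(0)=-c_0$, and shifting the line of integration gives $L(z)=O(e^{-\rho|z|})$. Splitting the integral at $t_0$ shows that, for some $x_1',x_2'\in Y$,
\[
L(z)=\big((z-\A)^{-1}x_1',b'\big)_Y+\big((-z-\A)^{-1}x_2',b'\big)_Y .
\]
For $d=1$ the embeddings $V\subset Y$ and $Y\subset V^*$ are Hilbert--Schmidt. Hence $\A^{-1}$ is of trace class on $Y$. Let $\sigma_n$ be its singular values, and put $D(z)=\det(\mathrm{Id}-z\A^{-1})$. The functions $D(z)$ and $D(z)(\mathrm{Id}-z\A^{-1})^{-1}$ are entire, and both are bounded in norm by $\prod_n(1+\sigma_n|z|)=e^{o(|z|)}$, see \cite[Theorem V.5.1]{GK}.

Thus $D(z)D(-z)L(z)$ extends to an entire function of exponential type zero which tends to zero along the imaginary axis. By the Phragm\'en--Lindel\"of principle it vanishes identically. Its value at $z=0$ is $-c_0$, which is a contradiction. \qed

\begin{rmk}
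The argument of Case 2 applies whenever $\A^{-1}$ is of trace class. In particular, no finite dimensional Galerkin approximation of the system in Theorem \ref{main} has a weakly active arc.
\end{rmk}

\section{An application: the linear Ginzburg--Landau equation.}

On an unbounded domain the spectrum may fill the rays $\Gamma$. Proposition \ref{scalar} can then be realized by a differential operator with constant coefficients. We regard $Y=L^2(\R;\mathbb C)$ and $V=H^1(\R;\mathbb C)$ as real Hilbert spaces and consider \eqref{P} with the state equation
\begin{equation}\label{cgl}
y_t=(1+i\vartheta)\,y_{xx}-\rho\,y+u(t)\,b(x),\qquad x\in\R .
\end{equation}
The control is still real. Assumption A holds for $\rho>0$.

\begin{thm}
Let $\vartheta\in\R\setminus\{0\}$ and $\rho,\alpha,\eta>0$. There exist $b,y_0\in L^2(\R;\mathbb C)$ and $\tau>0$ such that assertions (i) and (ii) of Theorem \ref{main} hold for the state equation \eqref{cgl}, with $h\in Y$.
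\end{thm}

\begin{proof}
By complex conjugation we may assume $\vartheta>0$. Apply Proposition \ref{scalar} with $\kappa=\vartheta/2$, and define $\varrho$, $\mathcal N$ and $N_j$ as before. Put $\Lambda=\rho/\gamma$. Under the unitary Fourier transform, the generator in \eqref{cgl} becomes $\Lambda\A_0$, where $-\A_0$ is multiplication by
\[
z(\xi)=\gamma+(1+2i\kappa)\,\xi^2/\Lambda .
\]
The equation $Z(\zeta(\xi))=z(\xi)$, $\xi>0$, parametrizes the upper half $\T_+$ of the circle. Write $dm=\mathfrak m(\xi)\,d\xi$ on $\T_+$. For $N\in\mathcal N$, let $x_N$ be the function whose Fourier transform vanishes for $\xi<0$ and equals
\[
2\sqrt{\mathfrak m(\xi)}\;\big(N\sqrt{\varrho/\nu}\,\big)(\zeta(\xi))\qquad\text{for }\xi>0 .
\]
It belongs to $Y$, since $\beta<1$ implies $\varrho\in L^1(\T)$. In Fourier variables, the form $[\cdot,\cdot]$ for $\A_0$ is the real inner product with weight $1/(2\re z(\xi))$. With $b_0=x_\nu$ we therefore obtain, by symmetry,
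\[
[e^{t\A_0}x_N,b_0]=2\re\int_{\T_+}e^{-tZ}N\,dm=\int_\T e^{-tZ}N\,dm .
\]
This is \eqref{resp}. The proofs of (i) and (ii) in Subsection \ref{concl} use only this identity, \eqref{exp}, Proposition \ref{scalar}, and the general facts of Section 2 and Subsection \ref{form}. They apply without change.
\end{proof}

\end{document}
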